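\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand\norm[2]{\left\Vert#1\right\Vert_{#2}}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\Prob{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gph}{\operatorname{gph}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Partial calmness with a polynomial parameter for randomly perturbed bilevel problems with integer upper level and linear lower level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
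Partial calmness allows one to move the lower level optimality gap of a bilevel problem into the objective function, but it does not tell how large the penalty parameter has to be. For linear lower level problems, the usual estimates rest on error bounds whose constants can be arbitrarily large. We show that small uniform noise removes this dependence on conditioning if the $n$ upper level variables are integers between $0$ and $K$, the upper level objective is concave in the lower level variable, and the lower level feasible sets are bounded. All lower level data, including the constraint matrix, may depend on the upper level variable in an arbitrary way. Noise of width $\sigma$ is added to the costs of the upper level variables, to the right-hand sides of the $q$ lower level inequalities, and to the lower level costs of their slacks. Then, with probability at least $1-\varepsilon$, the parameter $20nKq^2\Delta^2/(\varepsilon^2\sigma^3)$ is globally exact, where $\Delta$ is the oscillation of the upper level objective plus $nK\sigma$. The order $\Delta^2/\sigma^3$ is optimal up to logarithmic factors. If the noise on the slacks is replaced by a random shift of the lower level cost vector, a polynomial bound persists for a constant matrix with bounded entries, while a matrix which is affine in the upper level variable can force an exponential parameter.
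\end{abstract}

\noindent\textbf{MSC (2020):} 90C11, 90C31, 49J53, 68Q87

\section{Introduction}\label{sec:introduction}

This paper is about the optimistic bilevel optimization problem
\begin{equation}\label{eq:BPP}\tag{BPP}
	\min_{x,y}\{F(x,y)\,|\,x\in X,\,y\in S(x)\},
	\qquad
	S(x):=\argmin_y\{f(x,y)\,|\,y\in\Gamma(x)\},
\end{equation}
where, for each $x\in X$, the function $f(x,\cdot)$ is linear and $\Gamma(x)\subset\R^m$ is a polytope. There are no upper level constraints on $y$. Let $\varphi(x)$ be the optimal value of the lower level problem, and let
\[
	G(x,y):=f(x,y)-\varphi(x)
\]
be its optimality gap. A point $y\in\Gamma(x)$ belongs to $S(x)$ precisely if $G(x,y)=0$. This suggests replacing \eqref{eq:BPP} by the partially penalized problem
\begin{equation}\label{eq:OVR}\tag{OVR$(\kappa)$}
	\min_{x,y}\{F(x,y)+\kappa\,G(x,y)\,|\,x\in X,\,y\in\Gamma(x)\}.
\end{equation}
Problem \eqref{eq:BPP} is \emph{partially calm} at a local minimizer if this point minimizes \eqref{eq:OVR} locally for some finite $\kappa$, see \cite{YeZhu1995} and \cite[Lemma~3.2]{MMZ}.

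Most of the theory asks whether such a $\kappa$ exists. It does for fully linear lower level problems \cite{YeZhu1995}, but the property is restrictive in general \cite{HenrionSurowiec2011}. A variant which retains the lower level stationarity conditions is generic for one upper level variable \cite{KeYaoYeZhang2022}. Our starting point is the note \cite{MMZ} by Mehlitz, Minchenko, and Zemkoho. It proves partial calmness if $x$ enters only the right-hand side of a linear lower level problem, and it refutes the claim of \cite[Theorem~4.2]{DempeZemkoho2013} that linearity in $y$ is enough. The obstruction found there is that the constant in the underlying error bound depends on $x$ and may blow up.

Whoever solves \eqref{eq:OVR} needs to know the size of $\kappa$ as well. Its choice is a critical issue in computations \cite{TinZemkoho2023}, and the same parameter appears in methods which penalize the lower level duality gap \cite{KleinertSchmidt2021,WhiteAnandalingam1993}. We study this question for integer upper level variables. Integrality of the variables which enter the lower level is the standard assumption in mixed-integer bilevel optimization, see \cite{KLLS2021}. If $X$ is finite, a finite parameter exists, but the obstruction from \cite{MMZ} returns in quantitative form. The leader chooses among exponentially many linear programs, and an error bound has to cover the worst of them. Estimates obtained from encoding lengths, such as those in \cite[Section~5]{BBST2023}, have polynomially many digits, so their values can be exponential.

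We therefore turn to smoothed analysis \cite{SpielmanTeng2004}, where an arbitrary instance is exposed to small random noise. Noise does not repair the error bound, see Remark~\ref{rem:error_bound} and, for a related phenomenon, \cite{RademacherShu}. Nevertheless, it makes the penalty parameter small at the global minimizer. Suppose that $X\subset\{0,\ldots,K\}^n$, that $F$ is concave in $y$, and that $\Gamma(x)$ is described by $q$ inequalities and any number of equations. Add uniform noise of width $\sigma$ to the upper level costs of $x$, to the right-hand sides of the inequalities, and to the lower level costs of their slacks. Theorem~\ref{thm:main} shows that, with probability at least $1-\varepsilon$, the problems \eqref{eq:BPP} and \eqref{eq:OVR} have the same unique global minimizer whenever
\[
	\kappa\geq\frac{20\,nKq^2\Delta^2}{\varepsilon^2\sigma^3}.
\]
Here, $\Delta$ is the oscillation of the unperturbed upper level objective plus $nK\sigma$. The bound contains no condition number, and it needs neither a constraint qualification nor any regularity with respect to $x$. Example~\ref{ex:sharp} shows that the order $\Delta^2/\sigma^3$ is optimal up to logarithmic factors.

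The form of the cost noise matters. A plain random shift of the lower level cost vector is sufficient if the matrix of the inequalities is constant, at the price of a factor given by its row norms. If this matrix is affine in $x$, however, the parameter can be as large as $2^{\Omega(m/\log m)}$ with high probability, see Theorem~\ref{thm:exponential}. Thus, the distinction between constant and parameter-dependent matrices made in \cite{MMZ} survives this kind of noise.

The closest earlier work we know of concerns the case where $X$ is a singleton. Then \eqref{eq:OVR} is the exact regularization of a linear program \cite{FriedlanderTseng2007,MangasarianMeyer1979}, whose threshold has been analysed in the average case \cite{FKPS2025} and, over $0/1$ polytopes, in the smoothed case \cite{Friedlander2026}. Perturbations which leave the matrix of a single linear program untouched are also used in \cite{BBHK2025}. Applying a result for one linear program to each $x\in X$ costs a factor $|X|$, which may be $(K+1)^n$. We avoid this factor by showing that the leader's optimal decision rarely leads to an almost degenerate lower level problem. For that purpose, we adapt the isolation lemma \cite{KlivansSpielman2001,MVV1987} and the analysis of winners and Pareto optima from \cite{BRV2007,BeierVoecking2006}. We also use a quantitative form of Clarke's argument that monotonicity of a value function implies calmness almost everywhere \cite[Section~6.4]{Clarke1983}.

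Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:model} introduces the random model and three auxiliary results. The polynomial bound is proved in Section~\ref{sec:main}, and Section~\ref{sec:limits} contains the lower bounds. Section~\ref{sec:conclusions} collects some final comments.

\section{Notation}\label{sec:notation}

We write $\norm{\cdot}{1}$, $\norm{\cdot}{2}$, and $\norm{\cdot}{\infty}$ for the usual norms, and distances refer to the last one. The vector $\mathtt e$ has all entries equal to one, $I$ is the identity matrix, and $B_k$ is the $k$th row of a matrix $B$. For a set-valued mapping $\Gamma\colon X\rightrightarrows\R^m$, we set $\dom\Gamma:=\{x\in X\,|\,\Gamma(x)\neq\varnothing\}$ and $\gph\Gamma:=\{(x,y)\,|\,x\in X,\,y\in\Gamma(x)\}$. The oscillation of a function on a set is the difference between its supremum and its infimum there. Measure always means Lebesgue measure, and $\Prob$ denotes probability. The events considered below are Borel sets, since they are described by comparing the values of continuous functions at finitely many basic solutions.

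\section{Bilevel optimization and random perturbations}\label{sec:model}

We begin with the quantity to be estimated.

\begin{definition}\label{def:threshold}
	The \emph{penalty threshold} $\kappa^*\in[0,\infty]$ of \eqref{eq:BPP} is the infimum of all $\kappa\geq0$ for which \eqref{eq:BPP} and \eqref{eq:OVR} have the same optimal value.
\end{definition}

For $\kappa>\kappa^*$, each global minimizer of \eqref{eq:BPP} is a global minimizer of \eqref{eq:OVR}. In particular, \eqref{eq:BPP} is partially calm there with parameter $\kappa$.

Next, we describe the random model. Fix a nonempty set $X\subset\R^n$, a function $F_0\colon X\times\R^m\to\R$, affine subspaces $E(x)\subset\R^m$ for $x\in X$, and arbitrary mappings
\[
	c\colon X\to\R^m,\qquad A\colon X\to\R^q,\qquad B\colon X\to\R^{q\times m},\qquad \Psi\colon X\to\R^{m\times r}.
\]
For $\sigma>0$, let $(u,\xi,\eta)$ be uniformly distributed on $[0,\sigma]^n\times[0,\sigma]^r\times[0,\sigma]^q$. We consider \eqref{eq:BPP} with the data
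\begin{equation}\label{eq:model}
	\begin{aligned}
		F(x,y)&:=F_0(x,y)+u^\top x,\\
		f(x,y)&:=(c(x)+\Psi(x)\xi)^\top y,\\
		\Gamma(x)&:=\{y\in E(x)\,|\,A(x)+B(x)y\leq\eta\}.
	\end{aligned}
\end{equation}
The subspaces $E(x)$ represent equality constraints, which are not perturbed. The mapping $\Psi$ determines how the noise enters the lower level costs. The slack of the $k$th inequality is
\[
	s_k(x,y):=\eta_k-A_k(x)-B_k(x)y.
\]
We use the following assumptions.
\begin{itemize}
	\item[(A1)] We have $X\subset\{0,\ldots,K\}^n$ for an integer $K\geq1$, and $F_0(x,\cdot)$ is concave for each $x\in X$.
	\item[(A2)] For $\eta=\sigma\mathtt e$, all sets $\Gamma(x)$ are bounded. For $\eta=0$, at least one of them is nonempty.
	\item[(A3)] There are $\beta>0$ and $b_1,\ldots,b_q\in\R^r$ with $\norm{b_k}{1}\leq\beta$ such that $\Psi(x)b_k=B_k(x)^\top$ holds for all $x\in X$ and all $k$.
\end{itemize}
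Assumption (A3) says that the cost noise is able to put a price on each slack. For any $B$, it can be satisfied by a suitable choice of $\Psi$, see Corollary~\ref{cor:models}. Let $D$ be the oscillation of $F_0$ on the set $\gph\Gamma$ associated with $\eta=\sigma\mathtt e$. This set contains $\gph\Gamma$ for all other values of $\eta$. We define
\[
	\Delta:=D+nK\sigma.
\]

First, we note that the lower level solutions are almost surely unique.

\begin{lemma}\label{lem:unique}
	Let \textup{(A1)--(A3)} hold. For all $\xi$ outside finitely many hyperplanes, $S(x)$ is a singleton for each $\eta\in[0,\sigma]^q$ and each $x\in\dom\Gamma$. We call these vectors $\xi$ \emph{regular}.
\end{lemma}
\begin{proof}
	If $S(x)$ is not a singleton, it contains an edge of the polytope $\Gamma(x)$, and the direction $d$ of this edge satisfies
	\begin{equation}\label{eq:tie}
		(c(x)+\Psi(x)\xi)^\top d=0.
	\end{equation}
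	Up to scaling, $d$ is determined by $x$ and by the indices of the inequalities which are active along the edge. Hence, only finitely many pairs $(x,d)$ occur as $\eta$ varies. Boundedness of $\Gamma(x)$ gives $B_k(x)d\neq0$ for some $k$, and (A3) yields $\Psi(x)^\top d\neq0$. Therefore, \eqref{eq:tie} describes a hyperplane.
\end{proof}

The next lemma is the only place where we use integrality rather than mere finiteness of $X$. Part (i) is the isolation lemma for integer variables, cf.\ \cite{KlivansSpielman2001,MVV1987}. Part (ii) is modelled on the smoothed bounds for the number of Pareto optima, see \cite{BRV2007}. Those bounds concern points which become available one after another and then keep their value. We need to allow the values to keep decreasing.

\begin{lemma}\label{lem:winners}
	Let $X\subset\{0,\ldots,K\}^n$ be nonempty, and let $u$ be uniformly distributed on $[0,\sigma]^n$. For $\psi\colon X\to\R$, call a minimizer of $x\mapsto\psi(x)+u^\top x$ a \emph{winner} for $\psi$.
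	\begin{itemize}
		\item[(i)] For $\gamma\geq0$, the probability that two different points of $X$ come within $\gamma$ of the minimal value is at most $4nK\gamma/\sigma$. In particular, the winner is almost surely unique.
		\item[(ii)] Let $\psi^1\geq\psi^2\geq\ldots\geq\psi^M$ be functions from $X$ to $[0,\Delta]$ which do not depend on $u$. The expected number of points which are a winner for at least one of them is at most $1+4nK\Delta/\sigma$, regardless of $M$.
	\end{itemize}
\end{lemma}
\begin{proof}
	Fix an index $j$ and all entries of $u$ except $u_j$. Let $\Lambda$ be the set of values which $x_j$ takes on $X$. Indices with $|\Lambda|=1$ contribute nothing below, so let $|\Lambda|\geq2$. With a function $\psi$, we associate the vector $W\in\R^\Lambda$ given by
	\[
		W_l:=\min\Bigl\{\psi(x)+\sum\nolimits_{i\neq j}u_ix_i\,\Big|\,x\in X,\,x_j=l\Bigr\}.
	\]
	The $j$th entry of a winner minimizes $l\mapsto W_l+lu_j$. For any $W\in\R^\Lambda$ and $l\in\Lambda$, the function
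	\[
		\theta_l(t):=\max_{l'\in\Lambda\setminus\{l\}}\bigl(W_l-W_{l'}+(l-l')t\bigr)
	\]
	is convex and piecewise affine, and all its slopes have absolute value at least one. Consequently, the preimage under $\theta_l$ of an interval of length $\gamma$ has measure at most $2\gamma$.

	In the situation of (i), there are a winner $x$ and a point within $\gamma$ of the minimal value which differ in some entry $j$. With $l:=x_j$, this implies $\theta_l(u_j)\in[-\gamma,0]$. Summation over $j$ and $l$ bounds the probability by $2n(K+1)\gamma/\sigma\leq4nK\gamma/\sigma$.

	For (ii), let $W^1\geq\ldots\geq W^M$ be the vectors associated with $\psi^1,\ldots,\psi^M$. We pass from each of them to the next by lowering one entry at a time. As $W^1-W^M\leq\Delta\mathtt e$, the amounts by which entries are lowered add up to at most $(K+1)\Delta$. For all but finitely many $u_j$, the minimizing index is unique at each stage. If lowering the entry $l$ by $\gamma$ changes this index, then the new index is $l$, and $\theta_l(u_j)\in[0,\gamma]$ held before the step. This has probability at most $2\gamma/\sigma$. Hence, the expected number of changes of the $j$th entry of the winner is at most $2(K+1)\Delta/\sigma$. Summing over $j$ and adding one for the first winner proves the claim.
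\end{proof}

Finally, we record how estimates along lines turn into probabilities.

\begin{lemma}\label{lem:lines}
	Let $\mathcal E\subset[0,\sigma]^r$ be a Borel set, and let $b\in\R^r\setminus\{0\}$. If $\{t\in\R\,|\,\xi-tb\in\mathcal E\}$ has measure at most $\tau$ for each $\xi\in\R^r$, then a uniformly distributed point of $[0,\sigma]^r$ belongs to $\mathcal E$ with probability at most $\tau\norm{b}{1}/\sigma$.
\end{lemma}
\begin{proof}
	Each line parallel to $b$ meets $\mathcal E$ in a set of length at most $\tau\norm{b}{2}$. Summing over the facets through which these lines enter the cube, we see that its orthogonal projection along $b$ has $(r-1)$-dimensional volume $\sigma^{r-1}\norm{b}{1}/\norm{b}{2}$. It remains to apply Fubini's theorem.
\end{proof}

\section{Partial calmness with a polynomial parameter}\label{sec:main}

We are ready for the main result.

\begin{theorem}\label{thm:main}
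	Consider \eqref{eq:BPP} with the random data \eqref{eq:model}, and let \textup{(A1)--(A3)} hold. For $\varepsilon\in(0,1)$, set
	\begin{equation}\label{eq:kappa}
		\bar\kappa:=\frac{20\,\beta\,nKq^2\Delta^2}{\varepsilon^2\sigma^3}.
	\end{equation}
	With probability at least $1-\varepsilon$, problem \eqref{eq:BPP} has a unique global minimizer, and this point is the unique global minimizer of \eqref{eq:OVR} for each $\kappa\geq\bar\kappa$. In particular, $\Prob(\kappa^*\leq\bar\kappa)\geq1-\varepsilon$.
\end{theorem}
\begin{proof}
	Put $\kappa:=\bar\kappa$. It suffices to show that, with probability at least $1-\varepsilon$, problem \eqref{eq:OVR} has a unique global minimizer and that $G$ vanishes there. All assertions then follow from $G\geq0$ on $\gph\Gamma$.

	After adding a constant to $F_0$, we have $0\leq F_0\leq D$ and $0\leq F\leq\Delta$ on $\gph\Gamma$ for all realizations of the noise. For $x\in\dom\Gamma$, define
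	\[
		\psi(x):=\min_y\{F_0(x,y)+\kappa\,G(x,y)\,|\,y\in\Gamma(x)\}.
	\]
	Inserting a point of $S(x)$ shows $\psi(x)\in[0,D]$. The function $\psi$ does not depend on $u$. By Lemma~\ref{lem:winners}\,(i), the function $x\mapsto\psi(x)+u^\top x$ almost surely has a unique minimizer $\hat x$ on $\dom\Gamma$. By Lemma~\ref{lem:unique}, $\xi$ is almost surely regular, and then we write $S(x)=\{y(x)\}$. From now on, all events are intersected with these two almost sure events.

	\emph{Step 1: Reduction to a single slack.}
	The global minimizers of \eqref{eq:OVR} are the pairs $(\hat x,y)$ where $y$ minimizes the concave function $F_0(\hat x,\cdot)+\kappa G(\hat x,\cdot)$ over the polytope $\Gamma(\hat x)$. These points $y$ form a union of faces. If this union differs from $\{y(\hat x)\}$, it contains a vertex $\hat y\neq y(\hat x)$. A vertex is the only point of $E(\hat x)$ at which all of its active inequalities are active. Hence, there is an index $k$ with
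	\[
		s_k(\hat x,\hat y)=0<s_k(\hat x,y(\hat x)).
	\]
	For $\delta>0$, we introduce the events
	\begin{align*}
		\mathcal A_k&:=\{0<s_k(\hat x,y(\hat x))\leq\delta\},\\
		\mathcal B_k&:=\{s_k(\hat x,y(\hat x))>\delta,\text{ and $s_k$ vanishes at a global minimizer of \eqref{eq:OVR}}\}.
	\end{align*}
	If none of these $2q$ events occurs, then $(\hat x,y(\hat x))$ is the only global minimizer of \eqref{eq:OVR}.

	\emph{Step 2: Small slacks.}
	We claim that
	\begin{equation}\label{eq:small}
		\Prob(\mathcal A_k)\leq\frac{5nK\Delta\,\delta}{\sigma^2}.
	\end{equation}
	Fix a regular $\xi$ and all entries of $\eta$ except $t:=\eta_k$. We indicate the dependence on $t$ by a superscript. For $x\in X$, let $T_x$ be the set of all $t\in[0,\sigma]$ for which $\Gamma^t(x)$ is nonempty and the $k$th inequality is inactive at $y^t(x)$.

	Let $t\in T_x$ and $t\leq t'\leq\sigma$. By convexity, $y^t(x)$ also solves the lower level problem from which the $k$th inequality has been deleted. Thus, it remains optimal for the right-hand side $t'$, and uniqueness gives $y^{t'}(x)=y^t(x)$. We conclude that
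	\begin{equation}\label{eq:shift}
		t'\in T_x,\qquad \varphi^{t'}(x)=\varphi^t(x),\qquad
		s_k^{t'}(x,y^{t'}(x))=s_k^t(x,y^t(x))+t'-t.
	\end{equation}
	Since $\Gamma^t(x)\subset\Gamma^{t'}(x)$, the second relation implies $\psi^{t'}(x)\leq\psi^t(x)$. Therefore, the functions
	\[
		\tilde\psi^t(x):=
		\begin{cases}
			\psi^t(x)&\text{if }t\in T_x,\\
			\Delta&\text{otherwise}
		\end{cases}
	\]
	map $X$ to $[0,\Delta]$ and are nonincreasing in $t$.

	Suppose that $\mathcal A_k$ occurs for some $u$ and $t$. Then $t\in T_{\hat x}$, and $\hat x$ is a winner for $\tilde\psi^t$. Indeed, points $x$ with $t\in T_x$ are not better than $\hat x$ by definition of $\hat x$. All other points have a value of at least $\Delta\geq\psi^t(\hat x)+u^\top\hat x$.

	Now, fix $t_0\in[0,\delta)$, and let $t$ run through the finite grid $(t_0+\delta\Z)\cap[0,\sigma]$. By \eqref{eq:shift}, each $x\in X$ satisfies $0<s_k^t(x,y^t(x))\leq\delta$ for at most one grid point. So, for given $u$, the number of grid points at which $\mathcal A_k$ occurs is at most the number of different winners along the grid. By Lemma~\ref{lem:winners}\,(ii) and $\Delta\geq\sigma$, its expectation is at most $5nK\Delta/\sigma$. Integrating over $t_0\in[0,\delta)$ and dividing by $\sigma$ yields \eqref{eq:small}.

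	\emph{Step 3: Large slacks.}
	We claim that
	\begin{equation}\label{eq:large}
		\Prob(\mathcal B_k)\leq\frac{\beta\Delta}{\sigma\kappa\delta}.
	\end{equation}
	Fix $u$ and $\eta$, and put $Z:=\{(x,y)\in\gph\Gamma\,|\,s_k(x,y)=0\}$. The event $\mathcal B_k$ is impossible if $Z$ is empty. It is also impossible if $b_k=0$, since $s_k$ does not depend on $y$ in that case. We exclude both situations.

	Consider a line $t\mapsto\xi-tb_k$, $t\in\R$. Superscripts now refer to the position on this line. By (A3), $f^t(x,\cdot)$ differs from $f^0(x,\cdot)+t\,s_k(x,\cdot)$ by a term which is independent of $y$. For $(x,y)\in Z$, this gives
	\begin{equation}\label{eq:gap}
		G^t(x,y)=\max_{y'\in\Gamma(x)}\bigl(f^0(x,y)-f^0(x,y')-t\,s_k(x,y')\bigr),
	\end{equation}
	which is nonincreasing in $t$. Hence, the function
	\[
		w(t):=\min\Bigl\{\Delta,\ \min_{(x,y)\in Z}\bigl(F(x,y)+\kappa\,G^t(x,y)\bigr)\Bigr\}
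	\]
	is nonincreasing with values in $[0,\Delta]$.

	Suppose that $\mathcal B_k$ occurs at $t$, and let $(\hat x,\hat y)\in Z$ be a global minimizer of \eqref{eq:OVR}. The optimal value of this problem is at most $\Delta$, so $w(t)=F(\hat x,\hat y)+\kappa G^t(\hat x,\hat y)$. The maximum in \eqref{eq:gap} for $(\hat x,\hat y)$ is attained only at the vertex $y^t(\hat x)$. This vertex remains a maximizer under small changes of $t$, and its $k$th slack exceeds $\delta$. For all sufficiently small $\tau>0$, we obtain
	\[
		w(t+\tau)\leq F(\hat x,\hat y)+\kappa\,G^{t+\tau}(\hat x,\hat y)\leq w(t)-\kappa\delta\tau.
	\]
	By Lebesgue's theorem on monotone functions, $w$ is differentiable almost everywhere and $\int_\R|w'(t)|\,\mathrm dt\leq\Delta$. Thus, the set of all $t$ at which $\mathcal B_k$ occurs has measure at most $\Delta/(\kappa\delta)$. Lemma~\ref{lem:lines} yields \eqref{eq:large}.

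	\emph{Step 4: Choice of $\delta$.}
	For $\delta:=\varepsilon\sigma^2/(10nKq\Delta)$, the right-hand sides of \eqref{eq:small} and \eqref{eq:large} both equal $\varepsilon/(2q)$. Summing over $k$ completes the proof.
\end{proof}

Let us spell out (A3) for the most common models. The first case below is the one stated in the introduction.

\begin{corollary}\label{cor:models}
	Let \textup{(A1)} and \textup{(A2)} hold. Then the conclusion of Theorem~\ref{thm:main} is valid in each of the following situations.
	\begin{itemize}
		\item[(a)] The mapping $B$ is arbitrary, and $\sum_{k=1}^q\xi_ks_k(x,y)$ is added to the lower level objective. Here, $\beta=1$.
		\item[(b)] The matrix $B$ is constant, and $c(x)$ is replaced by $c(x)+\xi$. Here, $\beta$ is any positive upper bound on $\max_k\norm{B_k}{1}$.
		\item[(c)] We have $B(x)=B^0+\sum_{j=1}^nx_jB^j$, and $c(x)$ is replaced by $c(x)+\xi^0+\sum_{j=1}^nx_j\xi^j$ with independent vectors $\xi^j$, uniformly distributed on $[0,\sigma]^m$. Here, $\beta$ is any positive upper bound on $\max_k\sum_{j=0}^n\Vert B^j_k\Vert_1$.
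	\end{itemize}
\end{corollary}
\begin{proof}
	In (a), the added term equals $-\xi^\top B(x)y$ up to a function of $x$, which affects neither $S$ nor $G$. Take $\Psi(x):=-B(x)^\top$, and let $-b_k$ be the $k$th unit vector. In (b), take $\Psi(x):=I$ and $b_k:=B_k^\top$. In (c), take $\Psi(x):=[I,x_1I,\ldots,x_nI]$ and $b_k:=(B^0_k,\ldots,B^n_k)^\top$.
\end{proof}

\begin{remark}\label{rem:standard_form}
	Case (b) with $B=-I$ covers lower level problems in standard form,
	\[
		\min_y\{c(x)^\top y\,|\,H(x)y=h(x),\,y\geq0\},
	\]
	where $c$, $H$, and $h$ are arbitrary. Under (A1) and (A2), it is enough to perturb the costs and the bounds of such a problem, along with the upper level costs of $x$, and we have $\beta=1$. In all three cases, further independent noise may be added to any of the data, as long as the assumptions hold with common bounds on $\beta$ and $\Delta$. One simply conditions on that noise.
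\end{remark}

Tolerances in the lower level problem can change the solution of a bilevel problem drastically, see \cite{BBST2023}. In our setting, inverse polynomial tolerances for the two objective values are likely to reveal the exact optimal decision of the leader.

\begin{corollary}\label{cor:tolerance}
	Under the assumptions of Theorem~\ref{thm:main}, set $\gamma:=\varepsilon\sigma/(4nK)$. With probability at least $1-2\varepsilon$, problem \eqref{eq:BPP} has a unique global minimizer $(\bar x,\bar y)$, and each $(x,y)\in\gph\Gamma$ with
	\[
		F(x,y)\leq F(\bar x,\bar y)+\gamma/2,\qquad f(x,y)-\varphi(x)\leq\gamma/(2\bar\kappa)
	\]
	satisfies $x=\bar x$.
\end{corollary}
\begin{proof}
	On the event from Theorem~\ref{thm:main}, both $x$ and $\bar x$ come within $\gamma$ of the minimum of $x'\mapsto\psi(x')+u^\top x'$ over $\dom\Gamma$, where $\psi$ is the function from the above proof. By Lemma~\ref{lem:winners}\,(i), two different points of this kind exist with probability at most $\varepsilon$.
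\end{proof}

\section{Lower bounds for the penalty parameter}\label{sec:limits}

Our first example shows that the dependence of \eqref{eq:kappa} on $\Delta$ and $\sigma$ is essentially optimal, already for a constant matrix and two lower level variables. The leader is rewarded for tracking the noise, and this produces a short edge along which the follower is almost indifferent.

\begin{example}\label{ex:sharp}
	Let $\sigma:=1$, let $L\geq1$ be an integer, and set $h:=2^{-L}$ and $n:=3(L+2)$. For $x\in X:=\{0,1\}^{3\times(L+2)}$, the numbers
	\[
		p_i(x):=-2+h\sum\nolimits_{j=0}^{L+1}2^jx_{ij},\qquad i=1,2,3,
	\]
	run independently through $[-2,2)\cap h\Z$, and they determine $x$. For a weight $R>0$, we choose $E(x):=\R^2$, $\Psi(x):=I$,
	\[
		F_0(x,y):=R\,\bigl(p_1(x)+p_2(x)-p_3(x)+3y_1+2y_2\bigr),\qquad c(x):=(p_1(x),p_2(x)),
	\]
	and the five inequalities
	\[
		-y_1\leq\eta_1,\quad -y_2\leq\eta_2,\quad y_1-8\leq\eta_3,\quad y_2-8\leq\eta_4,\quad p_3(x)-y_1-y_2\leq\eta_5.
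	\]
	Then (A1)--(A3) hold with $K=1$, $\beta=2$, and $R\leq D\leq62R$.

	For $i=1,2$, write $a_i:=p_i(x)+\xi_i$ and $z_i:=y_i+\eta_i$, and put $\rho:=p_3(x)+\eta_1+\eta_2-\eta_5$. Up to constants, the follower minimizes $a^\top z$, and $F_0/R$ equals
	\[
		\Phi:=a_1+a_2-\rho+3z_1+2z_2.
	\]
	Feasible points satisfy $z\geq0$ and $z_1+z_2\geq\rho$, and hence
	\begin{equation}\label{eq:Phi}
		\Phi\geq a_1+a_2+\max\{|\rho|,z_1+z_2\}.
	\end{equation}
	There is exactly one $\bar x\in X$ for which the values $\bar a_1,\bar a_2,\bar\rho$ of $a_1,a_2,\rho$ belong to $[0,h)$. These three values are independent and uniformly distributed. Thus, the event
	\[
		0<\bar a_1<\bar a_2,\qquad 0<\bar\rho<h/4
	\]
	has probability $1/8$. Assume that it occurs. The follower answers $\bar x$ with $z=(\bar\rho,0)$, which gives $\bar\Phi=\bar a_1+\bar a_2+2\bar\rho<\bar a_1+\bar a_2+h/2$.

	Consider a feasible point of \eqref{eq:BPP} with $x\neq\bar x$. If some $a_i$ is negative, then $z_i\geq8$, and \eqref{eq:Phi} yields $\Phi\geq4$. Otherwise, we have $a\geq\bar a$, and either $a_1+a_2\geq\bar a_1+\bar a_2+h$ or $|\rho|\geq3h/4$. In all cases, $\Phi\geq\bar\Phi+h/4$.

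	Choose $R:=8n/h$. Since $Rh/4>n\geq|u^\top(x-\bar x)|$, the decision $\bar x$ is optimal. Replacing $z=(\bar\rho,0)$ by $(0,\bar\rho)$ lowers $F$ by $R\bar\rho$ and creates a gap of at most $h\bar\rho$. Hence, $\kappa^*\geq R/h=R^2/(8n)$. With $\Delta\leq63R$, we find that
	\begin{equation}\label{eq:sharp}
		\Prob\left(\kappa^*\geq\frac{\Delta^2}{2^{15}\,n\,\sigma^3}\right)\geq\frac18.
	\end{equation}
	For any other $\sigma>0$, replace $c$, $A$, and $F_0(x,y)$ by $\sigma c$, $\sigma A$, and $\sigma F_0(x,y/\sigma)$. This multiplies $\Delta$ by $\sigma$ and divides $\kappa^*$ by $\sigma$, so \eqref{eq:sharp} remains true. For fixed $\varepsilon$, the bounds \eqref{eq:kappa} and \eqref{eq:sharp} differ by a factor $O(n^2)$, and $n=O(\log(\Delta/\sigma))$.

	The same conclusion holds for the noise from Corollary~\ref{cor:models}\,(a). Indeed, for $\sigma=1$, choose $c_i(x):=p_i(x)+1$. Then $a_i=p_i(x)+1+\xi_i-\xi_{i+2}+\xi_5\geq-2$, the point $\bar x$ still exists, and $(\bar a_1,\bar a_2,\bar\rho)$ has the same distribution as before.
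\end{example}

\begin{remark}\label{rem:error_bound}
	Take $R:=1$ and $\sigma:=1$ in Example~\ref{ex:sharp}. For fixed $\varepsilon$, Theorem~\ref{thm:main} provides a parameter of order $n^3$. On the other hand, the short edge of $\Gamma(\bar x)$ shows that, almost surely, the error bound
	\[
		\forall(x,y)\in\gph\Gamma\colon\quad\alpha\,\dist(y,S(x))\leq f(x,y)-\varphi(x)
	\]
	requires $\alpha\leq2^{-L}$. So Theorem~\ref{thm:main} cannot be derived from a uniformly weak sharp minimum in the sense of \cite[Definition~3.3]{MMZ}. Nor does it extend to all local minimizers. As $X$ is discrete, $(\bar x,y(\bar x))$ is one of them, and it needs a parameter of at least $2^L$ if $\bar a_1<\bar a_2$. Finally, if the upper level noise $u$ is omitted, the argument of Example~\ref{ex:sharp} gives $\kappa^*\geq2^L$ with probability at least $1/8$.
\end{remark}

Neither the noise in the right-hand side nor the concavity of $F_0$ can be dropped.

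\begin{example}\label{ex:assumptions}
	Let $X:=\{0\}$, $F_0(x,y):=-y$, $c:=0$, and $\Psi:=\tau>0$, and describe $\Gamma(0)=[0,1]$ by the unperturbed inequalities $-\tau y\leq0$ and $\tau y-\tau\leq0$. We have $\beta=D=1$, but $\kappa^*\geq1/(\tau\sigma)$ holds almost surely, and $\tau$ can be arbitrarily small.

	Next, let $X:=\{0,1\}^n$, $\sigma:=1/(2n)$, $F_0(x,y):=y^2$, $\Psi:=1$, and $c(x):=-\sigma\sum_{j=1}^n2^{-j}x_j$, and use the inequalities $y-1\leq\eta_1$ and $-y-1\leq\eta_2$. Almost surely, $c(x)+\xi\neq0$ for all $x$, so the optimal value of \eqref{eq:BPP} is at least $1$. Some $x$ satisfies $|c(x)+\xi|\leq\sigma2^{-n}$. For this $x$, we have $F(x,0)\leq1/2$ and $G(x,0)\leq2^{-n}$. Hence, $\kappa^*\geq2^{n-1}$.
\end{example}

It remains to discuss (A3). One might expect a plain shift of the cost vector to be as good as noise on the slacks, at least if the polytopes $\Gamma(x)$ are well shaped. For each single $x$, the shift moves the costs in all directions. The following result shows that this expectation is wrong, even for parallelepipeds of polynomial condition number, and even if the matrix is perturbed as well.

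The construction is reminiscent of Nikodym sets. We attach a cone to each point of an exponentially fine grid in such a way that the union of all cones has small volume. At each distance from its apex, a cone is steered into an unlikely event by a separate block of coordinates.

\begin{theorem}\label{thm:exponential}
	For each integer $L\geq2$ and each $\sigma>0$, there is an instance of \eqref{eq:model} with $m=O(L\log L)$, $q=2m$, $X=\{0,1\}^{mL}$, $E(x)=\R^m$, and $\Psi(x)=I$ which has the following properties. The mapping $A$ is constant, $B$ and $c$ are affine, and $F_0$ is affine in $x$ and linear in $y$. With probability at least $1-1/(L+1)$ with respect to $\xi$, the problem with $u=0$ and $\eta=0$ satisfies
	\begin{equation}\label{eq:exponential}
		\kappa^*\geq\frac{2^L}{128\,m\,\sigma}.
	\end{equation}
	On the same event, \eqref{eq:exponential} persists under arbitrary changes of the entries of $A(x)$ and $B(x)$ by at most $\mu:=1/(500m^2)$, combined with arbitrary changes of the upper level objective by at most $1/10$ on the resulting set $\gph\Gamma$.
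\end{theorem}
\begin{proof}
	Set $N:=\lceil13\ln(L+1)\rceil$ and $m:=1+(L+1)N$. We number the entries of $y$ from $0$ to $m-1$ and split $\{1,\ldots,m-1\}$ into blocks $J_0,\ldots,J_L$ of size $N$. For $x\in\{0,1\}^{m\times L}$, define
	\[
		p_i(x):=\sum_{j=1}^L2^{-j}x_{ij}\quad(0\leq i<m),\qquad
		d_i(x):=\sum_{j=l+1}^L2^{l-j}x_{ij}\quad(i\in J_l).
	\]
	For $i\in J_l$, the number $d_i(x)\in[0,1)$ is the fractional part of $2^lp_i(x)$. It vanishes for $l=L$. Let $M(x)$ be the matrix of the linear mapping $y\mapsto z$ given by
	\[
		z_0:=y_0-\sum_{i\geq1}d_i(x)y_i,\qquad z_i:=z_0+y_i/4\quad(i\geq1).
	\]
	Solving for $y$ shows $\norm{y}{1}\leq16m\norm{z}{\infty}$. The instance consists of the inequalities $-z\leq0$ and $z-\mathtt e\leq0$, the objective $F_0(x,y):=\mathtt e^\top z$, and the costs $c(x):=-\sigma p(x)$. The vector $\zeta:=\xi/\sigma$ is uniformly distributed on $[0,1]^m$, and the follower's cost vector is $\sigma(\zeta-p(x))$.

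	Let $\mathcal E$ be the event that, for some $l\in\{0,\ldots,L\}$,
	\begin{equation}\label{eq:unlikely}
		\forall i\in J_l\colon\quad 2^l\zeta_i\in\Z+[-1/20,4/5].
	\end{equation}
	Then $\Prob(\mathcal E)\leq(L+1)(17/20)^N\leq1/(L+1)$. Assume that $\mathcal E$ does not occur, and change the data in any of the ways admitted in the theorem.

	The value of each constraint function at $y$ changes by at most $\mu(1+16m\norm{z}{\infty})$. Thus, feasible points satisfy $\norm{z}{\infty}\leq1+\mu(1+16m\norm{z}{\infty})$, which gives $\norm{z}{\infty}\leq2$ and $\norm{y}{1}\leq32m$. Wherever $\norm{z}{\infty}\leq2$, the change is at most $33m\mu\leq1/(10m)$. This has two consequences for each $x\in X$. First, the point $y^\circ(x)$ with $z=\mathtt e/(10m)$ belongs to $\Gamma(x)$, and its upper level objective value is at most $1/5$. Second, if one of the perturbed upper bounds on $z$ is active at $y\in\Gamma(x)$, then $\mathtt e^\top z\geq9/10$, so the upper level objective value is at least $4/5$.

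	We claim that an upper bound is active at each feasible point $(x,y)$ of \eqref{eq:BPP}. Otherwise, the lower level optimality conditions show that $\zeta-p(x)$ is a nonnegative combination of the perturbed rows of $M(x)$. Each of these rows $g$ satisfies $|g_0-1|\leq\mu$ and $-2\mu\leq g_i+d_i(x)g_0\leq1/4+2\mu$ for $i\geq1$. In particular,
	\[
		g_0\geq0,\qquad -g_0/20\leq g_i+d_i(x)g_0\leq3g_0/10\quad(i\geq1).
	\]
	These inequalities are inherited by nonnegative combinations. So $t:=\zeta_0-p_0(x)$ belongs to $[0,1]$, and
	\[
		e_i:=\zeta_i-p_i(x)+d_i(x)\,t\in[-t/20,3t/10]\quad(i\geq1).
	\]
	Let $l$ be the largest element of $\{0,\ldots,L\}$ with $2^lt\leq1$. For $i\in J_l$, we write
	\[
		2^l\zeta_i=\bigl(2^lp_i(x)-d_i(x)\bigr)+d_i(x)(1-2^lt)+2^le_i.
	\]
	The first summand is an integer. The second one belongs to $[0,1/2]$, since $2^lt>1/2$ if $l<L$, and $d_i(x)=0$ if $l=L$. The third one belongs to $[-1/20,3/10]$. Hence, \eqref{eq:unlikely} holds, which is a contradiction. This proves the claim, and the optimal value of \eqref{eq:BPP} is at least $4/5$.

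	Finally, choose $x\in X$ with $\norm{\zeta-p(x)}{\infty}\leq2^{-L}$. Then $G(x,y^\circ(x))\leq64m\sigma2^{-L}$, so the optimal value of \eqref{eq:OVR} is at most $1/5+64m\sigma2^{-L}\kappa$. It can reach $4/5$ only if $\kappa\geq2^L/(128m\sigma)$.
\end{proof}

\begin{remark}\label{rem:separation}
	Choose $\sigma:=\mu$ in Theorem~\ref{thm:exponential}. Then the noise $\eta$ and the term $u^\top x\leq mL\sigma\leq1/10$ are among the admitted changes, and (A1) and (A2) hold with $\Delta\leq m+1$. Thus, $n$, $q$, $\Delta$, and $1/\sigma$ are polynomial in $m$, while $\kappa^*\geq2^{\Omega(m/\log m)}$ holds with high probability. Only (A3) is violated. The same instance has a polynomial threshold with high probability as soon as the slacks receive random costs, or the coefficients of $x$ in $c(x)$ are perturbed too. This follows from Corollary~\ref{cor:models}\,(a) and from Corollary~\ref{cor:models}\,(c) with $\beta=m+1$.
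\end{remark}

\section{Conclusions}\label{sec:conclusions}

For bounded integer upper level variables, an upper level objective which is concave in $y$, and bounded linear lower level problems, suitable small noise is likely to make the optimality gap an exact penalty with an explicit polynomial parameter. This holds no matter how the lower level data depend on the leader's decision, and although the error bounds behind the classical proofs of partial calmness remain exponentially bad. The order $\Delta^2/\sigma^3$ of the parameter is optimal up to logarithmic factors. If the matrix of the inequalities depends on the leader's decision, a plain shift of the lower level costs is not a substitute for noise on the slacks.

The bound concerns global minimizers, and it does not cover continuous upper level variables which enter the lower level problem. We do not know whether the factors $q^2$ and $\varepsilon^{-2}$ in \eqref{eq:kappa} can be reduced.

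\end{document}
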